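\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries A Short Proof of the Central Limit Theorem for\\ Cluster-Robust Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.92\textwidth}
\small\textbf{Abstract.} Prediction-powered inference supplements scarce labels with the output of a machine learning model. \citet{broska2026} proved that the PPI++ estimator is asymptotically normal, with a variance that can be estimated in closed form, when the data come in partially labeled clusters. We give a shorter, self-contained proof of their full result, including general M-estimators, an estimated tuning parameter, and consistency of the sandwich variance estimator. The proof rests on two observations. First, the gradient of the PPI++ loss is \emph{exactly} a convergent random matrix times an i.i.d.\ average, so random sample sizes and power tuning create no remainder terms. Second, this gradient \emph{points outward} on a small sphere around an explicit Newton point, which gives existence, consistency, and asymptotic normality in one step. The only limit theorems for sums that we use are the law of large numbers and the central limit theorem for i.i.d.\ vectors.

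\medskip
\textbf{Keywords:} prediction-powered inference, clustered data, convex M-estimation, sandwich variance estimator
\end{minipage}
\end{center}

\section{Introduction}

Many studies can afford to label only a small part of their data, while a trained model can predict the remaining labels cheaply. Prediction-powered inference (PPI) uses the labeled part to correct the errors in these predictions \citep{angelopoulos2023}. PPI++ also learns from the data how much weight the predictions deserve \citep{angelopoulos2024}.

The original theory treats units as independent, which is untenable for frames of one video or answers from one respondent. \citet{broska2026} allow any dependence within a cluster, including dependence between its labeled and unlabeled units. Their main result is a central limit theorem with a consistent variance estimator. They state it for the mean (their Theorem~1), for M-estimators (Theorem~2), and for an estimated tuning parameter (Theorem~3).

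Their proof, the only one we know of, takes the classical route. It imports a consistency theorem and a uniform law of large numbers from \citet{newey1994}, expands the gradient between the estimator and the estimand, and bounds a remainder caused by the random sample sizes. A further lemma handles power tuning.

We prove all three theorems with one short argument. An exact identity removes both remainder calculations, and a sign check on one sphere replaces the consistency theorem and the expansion at the estimator. The sign check needs the Hessian only on a shrinking ball, where dominated convergence suffices. We also write out the consistency of the variance estimator, to which the original proof devotes one sentence. Appendix~\ref{app:proofs} contains the entire proof.

General theory offers other shortcuts, but these bring machinery of their own. The closest is the method of \citet{pollard1991} and \citet{hjort1993}, which also avoids a separate consistency step. It combines a lemma that upgrades pointwise convergence of convex functions to uniform convergence with a lemma that compares minimizers. \citet{kuchibhotla2018} instead uses the Banach fixed point theorem. For variance estimation, \citet[Theorem~6]{hansen2019} give a uniform law that asks for a square-integrable Lipschitz coefficient, whereas the assumptions here supply an integrable one. We use none of these results.

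The devices we do use are classical, and our contribution is to combine them so that the other steps become unnecessary. Centering a ball at the Newton point and using convexity along rays comes from \citet{pollard1991} and \citet{hjort1993}. The outward-gradient test appears in \citet{ortega1970} and was used for M-estimators by \citet{portnoy1984}; its scalar form is in \citet{huber1964}. The dominated convergence step is that of \citet[Lemma~4.3]{newey1994}. \citet{kluger2025} treat labeled outcomes, labeled predictions, and unlabeled predictions jointly for a related estimator. Bounding a sum of squares by a maximum times a sum is standard, and \citet[Section~3]{hansen2019} apply it to cluster sizes.

\section{Methods}

We begin with the mean, where the exact identity is easiest to see. Sections~\ref{sec:estimator} and~\ref{sec:dgp} set up the estimator and the sampling model. Sections~\ref{sec:se} and~\ref{sec:tuning} state the theorem and apply it to power tuning. Section~\ref{sec:general} explains the step to M-estimators, whose theorem is stated in Appendix~\ref{app:general}. All estimators and variance formulas are those used by \citet{broska2026}.

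\subsection{The PPI++ estimator}\label{sec:estimator}

Cluster $g=1,\dots,G$ has size $m_g\ge1$ and data $D_g=(X_{g,i},Y_{g,i})_{i=1}^{m_g}$. The indicator $\xi_{g,i}$ equals one if $Y_{g,i}$ is observed and zero otherwise. Write $\sum_i$ for a sum over one cluster and $\sum_{g,i}$ for a sum over all units. There are $n=\sum_{g,i}\xi_{g,i}$ labeled and $N=\sum_{g,i}(1-\xi_{g,i})$ unlabeled units. Given a fixed prediction rule $f$ and a possibly data-dependent weight $\hat\lambda$, the estimator is
\[
\hat\theta=\frac1n\sum_{g,i}\xi_{g,i}\bigl(Y_{g,i}-\hat\lambda f(X_{g,i})\bigr)+\frac{\hat\lambda}{N}\sum_{g,i}(1-\xi_{g,i})f(X_{g,i}).
\]
All limits are taken as $G\to\infty$. A quantity that is undefined on an event of vanishing probability, such as $\{n=0\}$, may be given any value there.

\subsection{Data generating process}\label{sec:dgp}

The clusters, together with their label indicators, are i.i.d., and $\E[m_g^2]<\infty$. For some constant $\mu_p\in(0,1)$,
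\begin{equation}\label{eq:labels}
\prob(\xi_{g,i}=1\mid D_g)=\mu_p\qquad\text{for } i=1,\dots,m_g.
\end{equation}
Broska and Howes draw a probability $p_g$ independently of the data and then label each unit of cluster $g$ independently with that probability. This gives \eqref{eq:labels} with $\mu_p=\E[p_g]$. Put
\[
\kappa=\E[m_g],\qquad r=\frac{\mu_p}{1-\mu_p},\qquad \nu=\mu_p\kappa=\frac{r\kappa}{1+r}.
\]
By the law of large numbers, $n/G\pto\nu$ and $n/N\pto r$.

\subsection{Cluster-robust standard errors}\label{sec:se}

The estimand is $\theta^\star=\kappa^{-1}\E[\sum_iY_{g,i}]$. With $\theta^f=\kappa^{-1}\E[\sum_if(X_{g,i})]$, set
\[
\varepsilon_g=\sum_i\xi_{g,i}(Y_{g,i}-\theta^\star),\qquad
Z_g=\sum_i\bigl(\xi_{g,i}-r(1-\xi_{g,i})\bigr)\bigl(f(X_{g,i})-\theta^f\bigr).
\]
Their sample versions $\hat\varepsilon_g$ and $\hat Z_g$ use $\hat\theta$ for $\theta^\star$, $n/N$ for $r$, and the average of all $n+N$ predictions for $\theta^f$.

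\begin{theorem}[Central limit theorem for the mean; Broska and Howes]\label{thm:mean}
In the model of Section~\ref{sec:dgp}, let $\sum_i|Y_{g,i}|$ and $\sum_i|f(X_{g,i})|$ have finite second moments, and let $\hat\lambda\pto\lambda\in\reals$. Then
\[
\sqrt n(\hat\theta-\theta^\star)\dto\mathcal N(0,\sigma_\lambda^2),\qquad \sigma_\lambda^2=\nu^{-1}\var(\varepsilon_g-\lambda Z_g),
\]
and $\hat\sigma^2=n^{-1}\sum_g(\hat\varepsilon_g-\hat\lambda\hat Z_g)^2\pto\sigma_\lambda^2$. If $\sigma_\lambda^2>0$, then $\sqrt n(\hat\theta-\theta^\star)/\hat\sigma\dto\mathcal N(0,1)$.
\end{theorem}

\begin{remark}
The last statement says that $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has limiting coverage $1-\alpha$. Studentizing requires a nondegenerate variance, a condition that is explicit in Theorem~2 of \citet{broska2026} and implicit in their Theorems~1 and~3.
\end{remark}

\begin{example}[The exact identity]\label{ex:identity}
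The definition of $\hat\theta$ can be rewritten as
\[
\sqrt n(\hat\theta-\theta^\star)
=\sqrt{\frac Gn}\,\Bigl(1,\ -\hat\lambda,\ \hat\lambda\frac nN\Bigr)\,
\frac1{\sqrt G}\sum_{g}\sum_i
\begin{pmatrix}
\xi_{g,i}(Y_{g,i}-\theta^\star)\\
\xi_{g,i}(f(X_{g,i})-\theta^f)\\
(1-\xi_{g,i})(f(X_{g,i})-\theta^f)
\end{pmatrix},
\]
since the terms in $\theta^f$ cancel. The cluster sums on the right are i.i.d.\ with mean zero, and the factor in front converges to $\nu^{-1/2}(1,-\lambda,\lambda r)$. The normal limit in Theorem~\ref{thm:mean} is therefore immediate from the central limit theorem and Slutsky's theorem.
\end{example}

\subsection{Power tuning}\label{sec:tuning}

If $\var(Z_g)>0$, the variance $\sigma_\lambda^2$ is smallest at $\lambda^\star=\cov(\varepsilon_g,Z_g)/\var(Z_g)$. The plug-in rule is $\hat\lambda=\sum_g\hat\varepsilon_g\hat Z_g/\sum_g\hat Z_g^2$, with residuals taken from a pilot fit with weight one. Lemma~\ref{lem:variance}, applied to the pilot fit, shows that $\hat\lambda\pto\lambda^\star$. Theorem~\ref{thm:mean} then covers the tuned estimator as it stands.

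\subsection{General estimators}\label{sec:general}

A general PPI++ estimator minimizes a convex sample loss $F$ and need not have a closed form. The identity of Example~\ref{ex:identity} still holds for $\nabla F$. It gives the normal limit of the \emph{Newton point}
\begin{equation}\label{eq:newton}
\tilde\theta=\theta^\star-H^{-1}\nabla F(\theta^\star),
\end{equation}
where $H$ is the population Hessian. Near $\tilde\theta$, the gradient $\nabla F(\theta)$ is close to $H(\theta-\tilde\theta)$. For any fixed $t>0$ it therefore points outward on the sphere of radius $t/\sqrt G$ around $\tilde\theta$, with probability tending to one. By convexity the minimizer lies within that sphere, so it has the same limit law as $\tilde\theta$. Table~\ref{tab:compare} compares this argument with the original one.

\begin{table}[ht]
\centering\small
\caption{The two proofs of asymptotic normality. NM stands for \citet{newey1994}.}\label{tab:compare}
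\medskip
\begin{tabular}{lll}
\toprule
Step & \citet{broska2026} & This paper\\
\midrule
Random $n/N$ & Remainder bound using the rate of $n/N-r$ & Exact identity \eqref{eq:identity}\\
Estimated $\lambda$ & Second remainder bound & Same identity\\
Hessian & Uniform law on a fixed set (NM, Lemma 2.4) & Dominated convergence\\
Consistency & Theorem for convex losses (NM, Theorem 2.7) & Sign check \eqref{eq:sign}\\
Linearization & Expansion at $\hat\theta$ with a random Hessian & Same sign check\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The validity of Cluster-Robust PPI++ follows from the i.i.d.\ limit theorems, an exact identity, and the tangent inequality for a convex function. The proof also shows that labeling matters only through \eqref{eq:labels}. Labels within a cluster may thus be dependent in any way, as when annotators code runs of consecutive frames, provided every unit has the same inclusion probability.

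The argument shares the main limits of the original theorem. It is asymptotic in the number of clusters, it does not allow inclusion probabilities that depend on the data, and it requires a loss that is twice continuously differentiable near the estimand.

\begin{thebibliography}{}

\bibitem[Angelopoulos et~al.(2023)]{angelopoulos2023}
Angelopoulos, A.~N., Bates, S., Fannjiang, C., Jordan, M.~I., and Zrnic, T. (2023).
Prediction-powered inference. \emph{Science}, 382(6671):669--674.

\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024}
Angelopoulos, A.~N., Duchi, J.~C., and Zrnic, T. (2024).
PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

\bibitem[Broska and Howes(2026)]{broska2026}
Broska, D. and Howes, M. (2026).
Cluster-robust prediction-powered inference. arXiv:2610.09601.

\bibitem[Hansen and Lee(2019)]{hansen2019}
Hansen, B.~E. and Lee, S. (2019).
Asymptotic theory for clustered samples. \emph{Journal of Econometrics}, 210(2):268--290. arXiv:1902.01497.

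\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

\bibitem[Huber(1964)]{huber1964}
Huber, P.~J. (1964).
Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1):73--101.

\bibitem[Kluger et~al.(2025)]{kluger2025}
Kluger, D.~M., Lu, K., Zrnic, T., Wang, S., and Bates, S. (2025).
Prediction-powered inference with imputed covariates and nonuniform sampling. arXiv:2501.18577.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
Kuchibhotla, A.~K. (2018).
Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W.~K. and McFadden, D. (1994).
Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier.

\bibitem[Ortega and Rheinboldt(1970)]{ortega1970}
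Ortega, J.~M. and Rheinboldt, W.~C. (1970).
\emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press.

\bibitem[Pollard(1991)]{pollard1991}
Pollard, D. (1991).
Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory}, 7(2):186--199.

\bibitem[Portnoy(1984)]{portnoy1984}
Portnoy, S. (1984).
Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. \emph{Annals of Statistics}, 12(4):1298--1309.

\end{thebibliography}

\appendix
\bigskip
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Standard errors for M-estimators}\label{app:general}

This appendix defines the general estimator, lists the assumptions, and states the theorem that we prove. Norms are Euclidean for vectors and operator norms for matrices, and $I$ is the $d\times d$ identity matrix.

\subsection{The PPI++ estimator}

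For a loss $\ell_\theta(x,y)$ with $\theta\in\reals^d$, abbreviate $\ell_{g,i}(\theta)=\ell_\theta(X_{g,i},Y_{g,i})$ and $\ell^f_{g,i}(\theta)=\ell_\theta(X_{g,i},f(X_{g,i}))$. Both functions may include weights determined by $D_g$, such as $1/m_g$. Let
\[
L(\theta)=\frac1\kappa\E\Bigl[\sum_i\ell_{g,i}(\theta)\Bigr],\qquad
L_n(\theta)=\frac1n\sum_{g,i}\xi_{g,i}\ell_{g,i}(\theta).
\]
The PPI++ estimator $\hat\theta$ minimizes
\[
F(\theta)=L_n(\theta)-\frac{\hat\lambda}{n}\sum_{g,i}\xi_{g,i}\ell^f_{g,i}(\theta)+\frac{\hat\lambda}{N}\sum_{g,i}(1-\xi_{g,i})\ell^f_{g,i}(\theta)
\]
over $\reals^d$.

\subsection{Data generating process}

\begin{assumption}[Sampling]\label{as:sampling}
The clusters and labels follow the model of Section~\ref{sec:dgp}.
\end{assumption}

\begin{assumption}[Estimand]\label{as:estimand}
The function $L$ is minimized at $\theta^\star$ and is finite near $\theta^\star$, and $H=\nabla^2L(\theta^\star)$ is positive definite.
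\end{assumption}

\begin{assumption}[Convexity]\label{as:convex}
With probability tending to one, $F$ is convex.
\end{assumption}

\begin{assumption}[Regularity]\label{as:regular}
The functions $\ell_{g,i}$ and $\ell^f_{g,i}$ are twice continuously differentiable on an open ball $U$ centered at $\theta^\star$. The sums $\sum_i\|\nabla\ell_{g,i}(\theta^\star)\|$ and $\sum_i\|\nabla\ell^f_{g,i}(\theta^\star)\|$ have finite second moments, and
\[
A_g=\sum_i\sup_{\theta\in U}\bigl(\|\nabla^2\ell_{g,i}(\theta)\|+\|\nabla^2\ell^f_{g,i}(\theta)\|\bigr)
\]
has finite mean.
\end{assumption}

\begin{remark}
These conditions follow from Assumptions~1--5 of \citet{broska2026}, together with their requirement that the tuning parameter lie in a set $\Lambda$ on which $F$ is convex for every dataset.
\end{remark}

\subsection{Cluster-robust standard errors}

Let $\mu_f=\kappa^{-1}\E[\sum_i\nabla\ell^f_{g,i}(\theta^\star)]$ and $\hat\mu_f=(n+N)^{-1}\sum_{g,i}\nabla\ell^f_{g,i}(\hat\theta)$. From now on,
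\[
\varepsilon_g=\sum_i\xi_{g,i}\nabla\ell_{g,i}(\theta^\star),\qquad
Z_g=\sum_i\bigl(\xi_{g,i}-r(1-\xi_{g,i})\bigr)\bigl(\nabla\ell^f_{g,i}(\theta^\star)-\mu_f\bigr),
\]
and $\hat\varepsilon_g,\hat Z_g$ are obtained by replacing $(\theta^\star,\mu_f,r)$ with $(\hat\theta,\hat\mu_f,n/N)$. Set
\[
\Sigma=\cov\begin{pmatrix}\varepsilon_g\\Z_g\end{pmatrix},\qquad
\hat\Sigma=\frac1G\sum_g\begin{pmatrix}\hat\varepsilon_g\\\hat Z_g\end{pmatrix}\begin{pmatrix}\hat\varepsilon_g\\\hat Z_g\end{pmatrix}^{\!\top},\qquad
\hat H=\nabla^2L_n(\hat\theta).
\]

\begin{theorem}[Central limit theorem for M-estimators; Broska and Howes]\label{thm:general}
Let Assumptions~\ref{as:sampling}--\ref{as:regular} hold, and let $\hat\lambda\pto\lambda\in\reals$. Then $F$ has a unique minimizer $\hat\theta$ with probability tending to one, and
\[
\sqrt n(\hat\theta-\theta^\star)\dto\mathcal N(0,V_\lambda),\qquad
V_\lambda=\nu^{-1}H^{-1}\cov(\varepsilon_g-\lambda Z_g)H^{-1}.
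\]
Moreover,
\[
\hat V=\frac Gn\,\hat H^{-1}(I,\,-\hat\lambda I)\,\hat\Sigma\,(I,\,-\hat\lambda I)^\top\hat H^{-1}\pto V_\lambda.
\]
If $V_\lambda$ is positive definite, then $\sqrt n\,\hat V^{-1/2}(\hat\theta-\theta^\star)\dto\mathcal N(0,I)$.
\end{theorem}

A constant $\hat\lambda$ gives Theorem~2 of \citet{broska2026}, and a random $\hat\lambda$ gives their Theorem~3.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

For $\theta\in U$ and $\mu\in\reals^d$, define
\[
W_g(\theta,\mu)=\sum_i\begin{pmatrix}
\xi_{g,i}\nabla\ell_{g,i}(\theta)\\[1pt]
\xi_{g,i}(\nabla\ell^f_{g,i}(\theta)-\mu)\\[1pt]
(1-\xi_{g,i})(\nabla\ell^f_{g,i}(\theta)-\mu)
\end{pmatrix},\qquad
\hat C=\Bigl(I,\ -\hat\lambda I,\ \hat\lambda\frac nN I\Bigr).
\]
Then
\begin{equation}\label{eq:identity}
\nabla F(\theta)=\frac1n\,\hat C\sum_gW_g(\theta,\mu),
\end{equation}
because the terms in $\mu$ contribute $\hat\lambda\mu-\hat\lambda\mu=0$. Write $W_g=W_g(\theta^\star,\mu_f)$. We have $\hat C\pto C=(I,-\lambda I,\lambda rI)$ and $CW_g=\varepsilon_g-\lambda Z_g$. The derivative $J_g(\theta)=\partial_\theta W_g(\theta,\mu)$ does not depend on $\mu$, is continuous on $U$, and has norm at most $A_g$ there.

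The first lemma reads the limits of the gradient and the Hessian from \eqref{eq:identity}. It does not use convexity. Let $B_G$ be the closed ball of radius $G^{-1/4}$ around $\theta^\star$, with $G$ large enough that $B_G\subset U$.

\begin{lemma}\label{lem:limits}
We have $\sqrt n\,\nabla F(\theta^\star)\dto\mathcal N\bigl(0,\nu^{-1}\cov(\varepsilon_g-\lambda Z_g)\bigr)$ and $\sup_{\theta\in B_G}\|\nabla^2F(\theta)-H\|\pto0$.
\end{lemma}

\begin{proof}
On $U$, the Hessian of $\sum_i\ell_{g,i}$ is bounded by $A_g$, and its gradient by $\sum_i\|\nabla\ell_{g,i}(\theta^\star)\|+A_g\operatorname{diam}U$. Both bounds are integrable, so we may differentiate $L$ twice under the expectation. This gives $\E[\sum_i\nabla\ell_{g,i}(\theta^\star)]=0$ and $\E[\sum_i\nabla^2\ell_{g,i}(\theta^\star)]=\kappa H$. By \eqref{eq:labels}, conditioning on $D_g$ replaces each $\xi_{g,i}$ with $\mu_p$. Hence $\E[W_g]=0$ and
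\[
C\,\E[J_g(\theta^\star)]=\mu_p\kappa H-\lambda\bigl(\mu_p-r(1-\mu_p)\bigr)\E\Bigl[\sum_i\nabla^2\ell^f_{g,i}(\theta^\star)\Bigr]=\nu H.
\]
The $W_g$ are i.i.d.\ and square-integrable by Assumptions~\ref{as:sampling} and~\ref{as:regular}. The first claim now follows from \eqref{eq:identity}, the central limit theorem, and Slutsky's theorem.

For the second claim, dominated convergence with the bound $2A_1$ gives
\[
\E\sup_{\theta\in B_G}\Bigl\|\frac1G\sum_g\bigl(J_g(\theta)-J_g(\theta^\star)\bigr)\Bigr\|
\le\E\sup_{\theta\in B_G}\|J_1(\theta)-J_1(\theta^\star)\|\to0.
\]
By Markov's inequality and the law of large numbers at $\theta^\star$, the average $G^{-1}\sum_gJ_g(\theta)$ equals $\E[J_1(\theta^\star)]+o_p(1)$ uniformly on $B_G$. By \eqref{eq:identity}, $\nabla^2F(\theta)$ is this average multiplied on the left by $(G/n)\hat C$, which converges to $C/\nu$.
\end{proof}

The second lemma places the minimizer next to the Newton point $\tilde\theta$ of \eqref{eq:newton}.

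\begin{lemma}\label{lem:sign}
With probability tending to one, $F$ has a unique minimizer $\hat\theta$. It satisfies $\sqrt G(\hat\theta-\tilde\theta)\pto0$.
\end{lemma}

\begin{proof}
Fix $t>0$ and let $K$ be the closed ball of radius $t/\sqrt G$ around $\tilde\theta$. By Lemma~\ref{lem:limits}, $\sup_{\theta\in K}\|\theta-\theta^\star\|=O_p(G^{-1/2})$, so $K\subset B_G$ with probability tending to one. The map $\theta\mapsto\nabla F(\theta)-H(\theta-\tilde\theta)$ vanishes at $\theta^\star$, and its derivative $\nabla^2F-H$ is $o_p(1)$ uniformly on $B_G$. By the mean value inequality, the map is $o_p(G^{-1/2})$ uniformly on $K$. If $h>0$ is the smallest eigenvalue of $H$, it follows that
\begin{equation}\label{eq:sign}
\min_{\theta\in\partial K}\,(\theta-\tilde\theta)^\top\nabla F(\theta)\ \ge\ \frac{ht^2-o_p(1)}{G}.
\end{equation}
With probability tending to one, this minimum is positive, $F$ is convex, and $\nabla^2F$ is positive definite on $K$. On that event, take any $\theta'\notin K$ and let $\theta$ be the point where the segment from $\tilde\theta$ to $\theta'$ crosses $\partial K$. Since $\theta'-\theta$ is a positive multiple of $\theta-\tilde\theta$,
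\[
F(\theta')\ge F(\theta)+(\theta'-\theta)^\top\nabla F(\theta)>F(\theta).
\]
Thus the minimizers of $F$ over $\reals^d$ are its minimizers over $K$. There is exactly one, because $F$ is continuous and strictly convex on the compact set $K$. So $\prob(\sqrt G\|\hat\theta-\tilde\theta\|\le t)\to1$ for every $t>0$.
\end{proof}

Lemmas~\ref{lem:limits} and~\ref{lem:sign} give the central limit theorem:
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta-\theta^\star)=-H^{-1}\sqrt n\,\nabla F(\theta^\star)+o_p(1)\dto\mathcal N(0,V_\lambda).
\end{equation}
The last lemma treats the variance estimator. Although $A_g$ may have infinite variance, the rate in \eqref{eq:clt} compensates for this.

\begin{lemma}\label{lem:variance}
We have $\hat H\pto H$ and $\hat\Sigma\pto\Sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq:clt}, $G\|\hat\theta-\theta^\star\|^2=O_p(1)$, so we may work on the event $\hat\theta\in B_G$. Lemma~\ref{lem:limits} with weight zero applies to $L_n$ and gives $\hat H\pto H$. Replacing $\hat\theta$ with $\theta^\star$ changes $\hat\mu_f$ by at most $\|\hat\theta-\theta^\star\|\sum_gA_g/(n+N)=o_p(1)$, so $\hat\mu_f\pto\mu_f$ by the law of large numbers.

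Let $\hat W_g=W_g(\hat\theta,\hat\mu_f)$. Since $\|\hat W_g-W_g\|\le A_g\|\hat\theta-\theta^\star\|+m_g\|\hat\mu_f-\mu_f\|$,
\[
\frac1G\sum_g\|\hat W_g-W_g\|^2
\le 2G\|\hat\theta-\theta^\star\|^2\cdot\frac{\max_gA_g}{G}\cdot\frac{\sum_gA_g}{G}
+2\|\hat\mu_f-\mu_f\|^2\cdot\frac{\sum_gm_g^2}{G}.
\]
The right side is $o_p(1)$, because both averages are $O_p(1)$ and, for every $t>0$,
\[
\prob\bigl(\max_gA_g>tG\bigr)\le G\,\prob(A_1>tG)\le t^{-1}\E\bigl[A_1\mathbf 1\{A_1>tG\}\bigr]\to0.
\]
The Cauchy--Schwarz inequality and the law of large numbers now yield
\[
\frac1G\sum_g\hat W_g\hat W_g^\top=\frac1G\sum_gW_gW_g^\top+o_p(1)\pto\cov(W_1).
\]
Finally,
\[
\begin{pmatrix}\hat\varepsilon_g\\\hat Z_g\end{pmatrix}=\begin{pmatrix}I&0&0\\0&I&-\frac nNI\end{pmatrix}\hat W_g,
\qquad
\begin{pmatrix}\varepsilon_g\\Z_g\end{pmatrix}=\begin{pmatrix}I&0&0\\0&I&-rI\end{pmatrix}W_g,
\]
so $n/N\pto r$ gives $\hat\Sigma\pto\Sigma$.
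\end{proof}

Lemma~\ref{lem:variance}, together with $G/n\pto1/\nu$ and $\hat\lambda\pto\lambda$, gives $\hat V\pto V_\lambda$. When $V_\lambda$ is positive definite, the studentized limit follows from \eqref{eq:clt} and Slutsky's theorem. This proves Theorem~\ref{thm:general}. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}

Take $\ell_\theta(x,y)=\frac12(y-\theta)^2$. The function $L$ is finite because $\sum_iY_{g,i}^2\le(\sum_i|Y_{g,i}|)^2$. It is minimized at the mean $\theta^\star$, with $H=1$. For every $\hat\lambda$ we have $F''=1$, so $F$ is convex, and its minimizer is the estimator of Section~\ref{sec:estimator}. Assumption~\ref{as:regular} holds with $A_g=2m_g$, by the second moments of $m_g$, $\sum_i|Y_{g,i}|$, and $\sum_i|f(X_{g,i})|$. The variables $\varepsilon_g,Z_g,\hat\varepsilon_g,\hat Z_g$ of Appendix~\ref{app:general} are the negatives of those in Section~\ref{sec:se}. Hence $V_\lambda=\sigma_\lambda^2$ and $\hat V=\hat\sigma^2$, and Theorem~\ref{thm:general} gives the result. \qed

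\end{document}
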